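# Performance Accuracy of Classifiers for Multi-level Observations with Separable Covariance: the Exact Number of Subjects and the Optimal Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two normal populations of multi-level arrays share an unknown separable covariance matrix with arbitrary positive definite factors. Let $p$ be the total number of variables, $m$ the size of the largest level and $n$ the number of training subjects, at least one from each population. We prove that the minimax probability of misclassification tends to zero as the Mahalanobis separation $d$ grows if and only if $n\ge 1+m^2/p$. For fixed $n$, along any sequence of array formats satisfying this inequality, it tends to zero if and only if $d^2/\sqrt p\to\infty$. This is the separation required when the covariance matrix is known. In particular, one subject per population suffices whenever no level is larger than the product of the others. The classifier is nonlinear, and necessarily so when $m\ge(n-2)p/m+2$. The corresponding threshold and separation are also obtained for the within-subject part of the block compound symmetric model.

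**Keywords** Separable covariance; Blocked compound symmetry; Multi-level multivariate observations; Growing dimensions; Minimax probability of misclassification.

**Mathematics Subject Classification** 62H30; 62C20; 60B20.

## 1 Introduction

The expected probability of misclassification (EPMC) of the sample linear classifier was expanded by Okamoto (1963) in fixed dimension. Fujikoshi and Seo (1998) and Kubokawa et al. (2013) treated dimensions proportional to the sample size. Without structure or regularization, that classifier needs more subjects than variables.

Multi-level data, with several features recorded over times, sites or depths, rarely meet this requirement. Leiva and Roy (2011) therefore built classifiers on structured covariance matrices. Roy and Pavlenko (2016) studied the EPMC under blocked compound symmetry (BCS), with $m$ features, $u$ replicates and $n\to\infty$. Their point was that structure replaces the constraint $mu<n$ by $m<n$, and they proposed separable covariance and several populations as next steps. This suggests two questions about the problem itself. How few subjects does the structure allow? With that few, how far apart must the populations be?

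For separable covariance, much is known about estimation. Drton et al. (2021), Derksen and Makam (2021) and Derksen et al. (2022) determined when the maximum likelihood estimator exists. Franks et al. (2026) and He and Cheng (2026) bounded its error without conditions on the factors. The latter need a sample size exceeding an unspecified multiple of $m^2/p$. Classifiers for very small samples have relied on additional features of the model, such as sparsity (Molstad and Rothman, 2019) or a Euclidean distance that is large relative to the eigenvalues of the covariance matrix (Aoshima and Yata, 2014).

In this article we answer both questions for normal populations with any number of levels and arbitrary factors. Let $p$ be the product of the level sizes and $m$ the largest of them. Uniformly accurate classification of sufficiently distant populations is possible exactly when

$$n\ \ge\ 1+m^2/p. \tag{1.1}$$

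If (1.1) fails, the minimax EPMC has an explicit positive lower bound that does not depend on the distance. If (1.1) holds and $n$ is fixed, a squared Mahalanobis distance of larger order than $\sqrt p$ is necessary and sufficient. This is the familiar separation for known covariance (see, for example, Ingster et al., 2009). To our knowledge neither statement was known, even for two levels.

At the threshold the within-class residuals cannot supply a covariance estimate, and for $n=2$ there are none. Our classifier instead compares determinants of the differences between the new observation and the two training means. The main tool is a dimension-free Lipschitz bound for the expected log-determinant of a shifted Gaussian matrix.

Section 2 gives the model and the matrix results. Section 3 defines the classifier, and Section 4 the measures of accuracy. The mean and variance of the determinant score are bounded in Section 5. Section 6 contains the theorems and the comparison with existing results, and Section 7 concludes.

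## 2 Preliminaries

### 2.1 Separable covariance structure

An observation is an $m_1\times\dots\times m_L$ array, identified with a vector in lexicographic order. Population $\Pi_i$, $i=1,2$, is $N(\mu^{(i)},\Sigma)$ with

$$\Sigma=\Sigma_1\otimes\dots\otimes\Sigma_L .$$

The means and the positive definite factors are unknown and unrestricted. We observe $n^{(i)}\ge1$ subjects from $\Pi_i$ and a new array $Y$, all independent. Put

$$n=n^{(1)}+n^{(2)},\qquad p=\prod_jm_j,\qquad m=\max_jm_j,\qquad u=p/m,$$

$$\mathcal D^2=(\mu^{(1)}-\mu^{(2)})'\Sigma^{-1}(\mu^{(1)}-\mu^{(2)}).$$

Then (1.1) reads $m\le(n-1)u$. We call $(m_1,\dots,m_L)$ the *format*. The $m_j\times(p/m_j)$ unfolding of an array $X$ is denoted by $X_{(j)}$.

An array is *standard* if its entries are independent $N(0,1)$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line, and subscripts on them show any dependence.

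### 2.2 Matrix results

Let $M$ be a $k\times k$ matrix with singular values $\mu_1,\dots,\mu_k$, and let $W$ be standard. Define

$$\psi(M)=\mathrm E\log|\det(M+W)|,\qquad h(M)=\sum_{i=1}^k\frac{\mu_i^2}{\mu_i^2+k}.$$

The function $\log|\det|$ is square integrable under every nondegenerate normal law, so $\psi$ is smooth. It depends only on the singular values.

**Lemma 1** *For all $k$ and $M$,*

$$\text{(a)}\ \ |\nabla\psi(M)|\le C,\qquad \text{(b)}\ \ \|\nabla\psi(M)\|^2\le C\,\frac{1+h(M)}k,\qquad \text{(c)}\ \ \langle M,\nabla\psi(M)\rangle\ge c\,h(M).$$

*Proof:* We may take $M=\mathrm{diag}(\mu_i)$. Conjugation by diagonal sign matrices shows that $\nabla\psi(M)$ is diagonal, with entries $g_i$, say.

Fix $i$, place this index first, and write

$$X=M+W=\begin{bmatrix}\mu_i+w&b'\\ a&B\end{bmatrix},\qquad \xi=\mu_i+w-b'B^{-1}a,$$

$$s=1+|B^{-1}a|^2,\qquad \sigma_i^2=1+|B^{-1}|^2 .$$

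Then $\det X=\xi\det B$, and $\xi\sim N(\mu_i,s)$ given $(a,B)$.

The derivative $f$ of $x\mapsto \mathrm E\log|x+w|$ is the principal value of $\mathrm E(x+w)^{-1}$. It satisfies $f'+xf=1$ and $f(0)=0$, so $f(x)=e^{-x^2/2}\int_0^xe^{t^2/2}dt$. For $x\ge0$ this lies between two constant multiples of $x/(1+x^2)$. Since $g_i=\mathrm E[s^{-1/2}f(\mu_is^{-1/2})]$,

$$c\,\mathrm E\frac{\mu_i}{\mu_i^2+s}\le g_i\le C\,\mathrm E\frac{\mu_i}{\mu_i^2+s}. \tag{2.1}$$

Given $B$, we have $s=1+\sum_l\alpha_lw_l^2$ with independent standard $w_l$, $\alpha_l\ge0$ and $1+\sum_l\alpha_l=\sigma_i^2$. Apply Jensen's inequality twice: first replace $1$ by an independent $w_0^2$, and then view the sum as a convex combination of the $\sigma_i^2w_l^2$. This gives

$$\mathrm E\Big[\frac{\mu_i}{\mu_i^2+s}\,\Big|\,B\Big]\le \mathrm E\Big[\frac{\mu_i}{\mu_i^2+\sigma_i^2w_0^2}\,\Big|\,B\Big]\le\min\Big(\frac1{\mu_i},\frac{\sqrt{\pi/2}}{\sigma_i}\Big).$$

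Hence

$$g_i^2\le C\,\mathrm E(\mu_i+\sigma_i)^{-2}. \tag{2.2}$$

(a) The weights $\pi_i=|X^{-1}e_i|^2/|X^{-1}|^2$ sum to one. Block inversion gives

$$X^{-1}=\begin{bmatrix}0&0\\0&B^{-1}\end{bmatrix}+\frac{xy'}{\xi},\qquad x=\begin{bmatrix}1\\-B^{-1}a\end{bmatrix},\qquad y=\begin{bmatrix}1\\-(B')^{-1}b\end{bmatrix}.$$

Thus $|X^{-1}e_i|=\sqrt s/|\xi|$ and $\pi_i^{-1/2}\le\sigma_i|\xi|/\sqrt s+|y|$. On the event $s\ge\sigma_i^2/2$ it follows that $\mathrm E(\pi_i^{-1/2}\mid a,B)\le2(\mu_i+\sigma_i)$.

Given $B$, this event has probability at least $1/12$. This is the Paley–Zygmund inequality, since $\mathrm E(s\mid B)=\sigma_i^2$ and $\mathrm E(s^2\mid B)\le3\sigma_i^4$. Jensen's inequality now yields

$$\mathrm E\pi_i\ge\tfrac1{48}\,\mathrm E(\mu_i+\sigma_i)^{-2}.$$

Summing over $i$ and using (2.2) proves (a).

(b) Write $h=h(M)$. By (a) we may assume $h\le k/8$. At least $k/2$ indices $l$ satisfy $\mu_l^2/(\mu_l^2+k)\le2h/k$, and hence $\mu_l^2\le3h$. Call this set of indices $I$.

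For $l\ne i$ let $r_l$ be the distance from row $l$ of $B$ to the span of its other rows, and put $r_i=1$. Then $\sigma_i^2=\sum_lr_l^{-2}$ and $\mathrm Er_l^2\le1+\mu_l^2$. By Cauchy–Schwarz,

$$\mathrm E\sigma_i^{-2}\le(\#I)^{-2}\sum_{l\in I}\mathrm Er_l^2\le2(1+3h)/k .$$

Now use (2.2).

(c) We use a rotation argument of Sankar et al. (2006). Given $a$, rotate the rows of $B$ so that $a$ is parallel to $e_1$. Then $|a|/|B^{-1}a|$ is the distance from the first row to the span of the others. Conditionally on those rows it is the modulus of a normal variable of unit variance, so it is below $1/4$ with probability at most $1/4$.

Also $\Pr(|a|^2>4(k-1))\le1/4$. Hence $\Pr(s\le64k)\ge1/2$, and (2.1) gives $\mu_ig_i\ge c\mu_i^2/(\mu_i^2+k)$. ∎

The next lemma says that the kernel of a Gaussian matrix retains its proportional share of a fixed signal.

**Lemma 2** *Let $1\le q\le k$. Let $P$ be the orthogonal projection on the kernel of the $(k-q)\times k$ matrix $M+W$, where $W$ is standard and $\|M\|^2\le Kk$. For every fixed $F\ne0$ with $k$ columns and every $\eta>0$,*

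$$\Pr\big(|FP|^2\le\eta\,q|F|^2/k\big)\le C\{(1+K)\eta\}^{1/4}.$$

*Proof:* The case $q=k$ is trivial. Otherwise fix a unit vector $v$, rotate it to $e_1$, and write $M+W=[a,B]$. The shortest vector in the kernel with first coordinate one has squared length

$$|Pv|^{-2}=1+a'(BB')^{-1}a .$$

By the rotation just used, the last term equals $|a|^2/\chi$, where, given $a$, the variable $\chi$ is noncentral chi-square with $q$ degrees of freedom. We have $\mathrm E|a|^2\le(1+K)k$ and $\mathrm E(\chi^{-1/4}\mid a)\le Cq^{-1/4}$. Therefore

$$\mathrm E|Pv|^{-1/2}\le C\{(1+K)k/q\}^{1/4}.$$

The ratio $|FP|^2/|F|^2$ is a convex combination of terms $|Pv|^2$. Jensen's and Markov's inequalities finish the proof. ∎

### 2.3 Estimation of the Kronecker factors from one array

For a three-level array $x$ and a positive definite $\Theta=\Theta_1\otimes\Theta_2\otimes\Theta_3$, put

$$\ell_x(\Theta)=\langle\Theta x,x\rangle-\log\det\Theta .$$

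Every other product precision matrix can be reached from $\Theta$ along a curve

$$\Theta(s)=\Theta^{1/2}e^{sH}\Theta^{1/2},\qquad H=H_1\otimes I\otimes I+I\otimes H_2\otimes I+I\otimes I\otimes H_3, \tag{2.3}$$

with symmetric $H_j$. The function $\ell_x$ is convex along each such curve.

We quote the following from He and Cheng (2026, Theorem 1, Corollary 1 and Lemmas 1–4), specialized to one observation and three levels.

**Lemma 3** *Let $Z$ be a standard $m_1\times m_2\times m_3$ array, with $\max_jm_j^2/p\to0$. There are sets $\mathcal G$ with $\Pr(Z\in\mathcal G)\to1$ such that, for $x,y\in\mathcal G$:*

*(a) $\ell_x$ has a unique minimizer $\Theta_x=\bigotimes_j\Theta_{x,j}$. When the factors are scaled to have a common value of $(\det\Theta_{x,j})^{1/m_j}$, they satisfy $\|\log\Theta_{x,j}\|\le1/10$.*

*(b) Along (2.3), $\frac{d^2}{ds^2}\ell_x(\Theta(s))\ge c\operatorname{tr}H^2$ wherever $e^{-1}I\le\Theta(s)\le eI$.*

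*(c) $|\Theta_{x,j}-\Theta_{y,j}|\le C\sqrt{m_j/p}\,|x-y|$.*

## 3 Determinant classifier under separable covariance structure

Fix $0<\varepsilon\le1/(2n)$ and put $\lambda=\log(1/\varepsilon)$. For square matrices $A,B$ define the *determinant score*

$$T(A,B)=\frac1\varepsilon\int_0^\varepsilon\log\left|\frac{\det(B-tA)}{\det(A-tB)}\right|dt. \tag{3.1}$$

It changes sign when $A$ and $B$ are exchanged. It is unchanged when both are multiplied on the left, or both on the right, by the same invertible matrix.

Comparing volumes is an old idea. It underlies the likelihood ratio rule (see Das Gupta, 1965) and was used for images by Meng and Zhang (2007). The averaging over $t$ is what will make the variance of (3.1) bounded in the dimension.

### 3.1 One dominant level: $u\le m\le(n-1)u$

Unfold all arrays into $m\times u$ matrices. The $n-2$ within-class Helmert contrasts have $(n-2)u\ge m-u$ columns in total. Let the columns of the $m\times u$ matrix $Q$ be a basis of the orthogonal complement of the first $m-u$ of them.

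With $\kappa_i^2=n^{(i)}/(n^{(i)}+1)$ and the class means $\bar X^{(i)}$, assign $Y$ to $\Pi_1$ if

$$T\big(\kappa_1Q'(Y-\bar X^{(1)}),\ \kappa_2Q'(Y-\bar X^{(2)})\big)>0, \tag{3.2}$$

and to $\Pi_2$ otherwise.

### 3.2 No dominant level: $m<u$

Let $j$ be the first index with $m_1\cdots m_j\ge\sqrt p$. Merge the levels before $j$ into one level and those after $j$ into another. The result is a separable three-level model in which no level exceeds $\sqrt p$. Whenever we treat this case, we relabel so that the format is

$$m_1\ge m_2\ge m_3,\qquad m_1\le m_2m_3 .$$

Take one subject $X^{(i)}$ from each population and put

$$R_i=(Y-X^{(i)})/\sqrt2,\qquad G=R_2-R_1 .$$

We extract two square matrices from an array $X$.

The first is the *corner* $X^\circ=(X_{1ab})_{a,b\le m_3}$.

For the second, write $m_1=qm_2+q'$ with $0\le q'<m_2$. Then $1\le q\le m_3$, and $q<m_3$ if $q'>0$. Let $\mathcal K_l\subset\mathbb R^{m_3}$ be the kernel of the first $m_3-l$ rows of $G^\circ$. Let the columns of $S$ be a basis of

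$$\mathbb R^{m_2}\otimes\mathcal K_q+\mathrm{span}(e_1,\dots,e_{q'})\otimes\mathcal K_{q+1}, \tag{3.3}$$

with the second term omitted if $q'=0$. This space has dimension $m_1$ almost surely, so $X_{(1)}S$ is square.

Define

$$T^*=T(R_1^\circ,R_2^\circ)+T\big((R_1)_{(1)}S,\ (R_2)_{(1)}S\big),\qquad \mathcal L=\langle\widehat\Theta G,R_1+R_2\rangle. \tag{3.4}$$

Here $\widehat\Theta$ is any measurably chosen minimizer of $\ell_G$, and $\mathcal L=0$ if there is none. Let $c_1$ be the absolute constant of Lemma 4 below. The classifier follows the sign of $T^*$ when $|T^*|>c_1\lambda/2$, and the sign of $\mathcal L$ otherwise. A positive sign means $\Pi_1$.

The score $\mathcal L$ detects weak signals. A strong signal can corrupt $\widehat\Theta$, and $T^*$ takes over in that case.

### 3.3 Canonical transformation of the data

Both constructions are invariant under $X\mapsto(\bigotimes_jA_j)X$ with invertible lower triangular $A_j$. This is the group used for estimation by Gerard and Hoff (2015).

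In Section 3.1, the span of the first $m-u$ contrast columns is affected only by the row factor. In Section 3.2, the corner is multiplied on the left by a lower triangular matrix and on the right by $A_3'$. Hence $\mathcal K_l$ becomes $(A_3')^{-1}\mathcal K_l$. Since $A_2'$ preserves $\mathrm{span}(e_1,\dots,e_{q'})$, the space (3.3) is multiplied by $(A_2'\otimes A_3')^{-1}$. In every case both arguments of $T$ undergo the same multiplications. The set of minimizers of $\ell_G$ is equivariant as well.

By Cholesky factorization we may therefore take $\Sigma=I$, and take $Q$ and $S$ with orthonormal columns. By symmetry it suffices to analyze the classifier when $Y$ comes from $\Pi_1$.

## 4 Performance accuracy

For a possibly randomized classifier, let $e_i$ be its EPMC when $Y$ comes from $\Pi_i$. The probability is taken over both $Y$ and the training sample. The *minimax* EPMC at separation $d>0$ is

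$$\mathcal E^*(d)=\inf_{\text{classifiers}}\ \sup_{\mathcal D\ge d}\ \max(e_1,e_2).$$

The supremum runs over all means and all separable covariance matrices of the given format. The optimal error with known parameters gives $\mathcal E^*(d)\ge\Phi(-d/2)$.

A classifier is *linear* if it assigns $Y$ to $\Pi_1$ exactly when $\langle W,Y\rangle>w_0$, where $W$ and $w_0$ are arbitrary functions of the training sample. Restricting the infimum to such classifiers defines $\mathcal E^*_{\rm lin}(d)$.

## 5 Moments of the determinant score

Let $Z_1,Z_2$ be jointly normal standard $k\times k$ matrices with cross-covariance $\rho I$, where $\rho\ge1/2$ and $1-\rho^2\ge\varepsilon^2$. For fixed matrices $\Delta$ and $E$ with $\operatorname{rank}E\le1$, put

$$A=Z_1-E/2,\qquad B=Z_2+E/2+\Delta. \tag{5.1}$$

The matrix $\Delta$ is the signal. The matrix $E$ will absorb the reuse of data in (3.3).

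The entries of $A-tB$ and of $B-tA$ have variance $v_t=1-2\rho t+t^2$. For $0\le t\le\varepsilon$ this lies in $[9/16,1]$.

### 5.1 The mean

**Lemma 4** *There is an absolute constant $c_1>0$ such that, under (5.1),*

$$\mathrm ET(A,B)\ge c_1\lambda\,\mathbf 1\{|\Delta|\ge\sqrt k/\varepsilon+|E|\}-C(1+|E|^2/k).$$

*Proof:* The integrand in (3.1) has mean $\psi(M)-\psi(tM+E_t)$, where

$$M=\frac{\Delta+(1+t)E/2}{\sqrt{v_t}},\qquad E_t=\frac{1-t^2}{2\sqrt{v_t}}\,E,\qquad |E_t|\le|E| .$$

For $r\ge t$, the quantity $h(rM)$ is at least $h(tM)$ and at least $r^2|M|^2/(r^2|M|^2+k)$. Since $t\le1/4$, Lemma 1(c) gives

$$\psi(M)-\psi(tM)\ge c\int_t^1h(rM)\frac{dr}r\ge c_1\Big[h(tM)+\log\frac{k+|M|^2}{k+t^2|M|^2}\Big].$$

Interlacing of singular values gives $h(tM+sE_t)\le h(tM)+1$ for every $s$. By Lemma 1(b), and because $E_t$ has rank at most one,

$$\psi(tM+E_t)-\psi(tM)\le C|E|\sqrt{\frac{2+h(tM)}k}\le c_1h(tM)+C\Big(1+\frac{|E|^2}k\Big).$$

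Subtract the two displays. The logarithm that remains is nonnegative. If $|\Delta|\ge\sqrt k/\varepsilon+|E|$, then $|M|^2\ge k/\varepsilon^2$, and the logarithm is at least $\log\{1/(2\varepsilon^2)\}\ge\lambda$. ∎

### 5.2 The variance

**Lemma 5** *Under (5.1), $\operatorname{Var}T(A,B)\le C\lambda$ for all $k$, $\Delta$ and $E$.*

*Proof:* For fixed $M$, let $F_j$ be the Hermite components of $F(W)=\log|\det(M+W)|$. Put $V(s)=\sum_{j\ge1}s^j\,\mathrm EF_j^2$ for $0\le s<1$. By Mehler's formula,

$$\sum_js^{j/2}F_j(W)=\psi\Big(\frac{M+\sqrt s\,W}{\sqrt{1-s}}\Big)+\frac k2\log(1-s).$$

The expected squared gradient of the left side is $sV'(s)$. By Lemma 1(a) it is at most $Cs/(1-s)$. Thus $V(s)\le C\log\{1/(1-s)\}$, uniformly in $M$.

Now let $W,\widetilde W$ be standard with cross-covariance $\gamma I$, $0\le\gamma<1$. The Hermite expansion and Cauchy–Schwarz give, for any two shifts,

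$$\operatorname{Cov}\big(\log|\det(M+W)|,\ \log|\det(\widetilde M+\widetilde W)|\big)\le C\log\frac1{1-\gamma}.$$

The matrices $(Z_1-tZ_2)/\sqrt{v_t}$ at two values $t\ne t'$ have a positive correlation $\gamma$, with

$$1-\gamma^2=\frac{(1-\rho^2)(t-t')^2}{v_tv_{t'}}\ge\varepsilon^2(t-t')^2 .$$

The average of $\log\{2/(\varepsilon^2(t-t')^2)\}$ over $[0,\varepsilon]^2$ is at most $C\lambda$. This bounds the variance of $\varepsilon^{-1}\int_0^\varepsilon\log|\det(A-tB)|\,dt$. The other half of (3.1) is treated in the same way. ∎

## 6 Evaluation of the EPMC

### 6.1 The EPMC of the determinant classifier

Bounds of the form $C/\lambda$ or $C/\sqrt\lambda$ are trivial for bounded $\lambda$. In the proofs we therefore assume that $\lambda$ exceeds a suitable absolute constant.

**Lemma 6** *If $u\le m\le(n-1)u$, the classifier (3.2) satisfies*

$$\max(e_1,e_2)\le\frac C\lambda+C\Big(\frac m{\varepsilon^2\mathcal D^2}\Big)^{1/4}.$$

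*Proof:* The matrix $Q$ is independent of $Y$ and the class means. Given $Q$, the arguments in (3.2) have the form (5.1) with

$$k=u,\qquad E=0,\qquad \Delta=\kappa_2Q'(\mu^{(1)}-\mu^{(2)}),\qquad \rho=\kappa_1\kappa_2 .$$

Here $\rho\ge1/2$ and $1-\rho^2\ge1/n\ge\varepsilon^2$. Lemma 2 with $K=0$ bounds $\Pr(|\Delta|^2<u/\varepsilon^2)$ by the second term of the claim. Outside this event, Lemmas 4 and 5 and Chebyshev's inequality give the first term. ∎

We turn to the setting of Section 3.2. With $\delta=(\mu^{(1)}-\mu^{(2)})/\sqrt2$ and independent standard arrays $Z,W$,

$$G=\delta+Z,\qquad R_1=\tfrac12(\sqrt3\,W-Z),\qquad R_2=\tfrac12(\sqrt3\,W+Z)+\delta. \tag{6.1}$$

The score $T^*$ is rarely decisive in the wrong direction, and it is decisive in the right direction when the signal is strong.

**Lemma 7** *Under (6.1), $\Pr(T^*<-c_1\lambda/2)\le C/\sqrt\lambda$ for every $\delta$. If $|\delta|^2\ge\varepsilon^{-7}p/m_1$, then also $\Pr(T^*\le c_1\lambda/2)\le C/\sqrt\lambda$.*

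*Proof:* Write $T^*=T^\circ+T^S$ for the two terms in (3.4). Lemmas 4 and 5 apply directly to $T^\circ$, with $E=0$ and signal $\delta^\circ$. In $T^S$, the matrix $S$ depends on $Z^\circ$. This affects the noise only in the first row of the unfolding, and we begin by removing the dependence.

Let $\widetilde Z$ be $Z$ with its corner replaced by an independent copy. Then

$$Z_{(1)}S=\widetilde Z_{(1)}S+e_1(z-\widetilde z)',$$

where $z$ and $\widetilde z$ are the contributions of the old and new corners. The space (3.3) lies in $\mathbb R^{m_2}\otimes\mathcal K$ for a subspace $\mathcal K$ of dimension at most $q+1$. Hence

$$\mathrm E|z|^2\le(q+1)\,\mathrm E\|Z^\circ\|^2\le Cqm_3\le Cm_1. \tag{6.2}$$

Given $Z^\circ$, the vector $\widetilde z$ is centered normal with covariance at most $I$.

Let $\widetilde T$ be $T^S$ with the term $\widetilde z$ deleted. Given $Z^\circ$, its arguments have exactly the form (5.1), with

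$$k=m_1,\qquad \rho=1/2,\qquad E=e_1z',\qquad \Delta=\delta_{(1)}S .$$

We claim that $\mathrm E|T^S-\widetilde T|\le C$. Fix $t$ and one of the two determinants in (3.1). Let $\nu$ be a unit normal to its rows $2,\dots,m_1$. The ratio of the original determinant to the modified one is $(x+y)/x$. Here $x$ is the inner product of $\nu$ with the modified first row, and $|y|\le|\langle\widetilde z,\nu\rangle|$.

Given $Z^\circ$, the vectors $\nu$ and $\widetilde z$ are independent, so $\mathrm Ey^2\le1$. Given everything except the first row of $W_{(1)}$, the variable $x$ is normal with variance $3(1-t)^2/4$. Using $\log(1+a)\le\sqrt a$, we obtain

$$\mathrm E\Big|\log\frac{|x+y|}{|x|}\Big|\le\mathrm E\Big[|y|^{1/2}\big(|x|^{-1/2}+|x+y|^{-1/2}\big)\Big]\le C,$$

which proves the claim.

By (6.2), $|z|^2\le m_1\sqrt\lambda\le m_1/\varepsilon^2$ except with probability $C/\sqrt\lambda$. Combine the claim with Lemmas 4 and 5 and the inequalities of Markov and Chebyshev. With probability at least $1-C/\sqrt\lambda$,

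$$T^*\ge c_1\lambda\Big[\mathbf 1\{|\delta^\circ|^2\ge m_3/\varepsilon^2\}+\mathbf 1\{|\Delta|^2\ge4m_1/\varepsilon^2\}-\tfrac25\Big]. \tag{6.3}$$

This proves the first assertion. It also proves the second when $|\delta^\circ|^2\ge m_3/\varepsilon^2$.

In the remaining case, apply Lemma 2 to $\mathcal K_q$ with $K=\varepsilon^{-2}$, $\eta=\varepsilon^3$ and $F=\delta_{(3)}'$. The space (3.3) contains $\mathbb R^{m_2}\otimes\mathcal K_q$, and $q\ge m_1/(2m_2)$. So, except with probability $C\varepsilon^{1/4}$,

$$|\Delta|^2\ge\varepsilon^3\frac q{m_3}|\delta|^2\ge\frac{m_1}{2\varepsilon^4}\ge\frac{4m_1}{\varepsilon^2}.$$

Then the second indicator in (6.3) equals one. ∎

The score $\mathcal L$ covers the range that Lemma 7 leaves open.

**Lemma 8** *Fix $K$. Under (6.1), along any sequence with $|\delta|^2/\sqrt p\to\infty$ and $|\delta|^2\le Kp/m_1$, we have $\Pr(\mathcal L\le0)\to0$.*

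*Proof:* The assumptions force $m_1^2/p\to0$, so Lemma 3 applies to $Z$. We shrink $\mathcal G$ so that $\mathcal G=-\mathcal G$ and $\|x_{(j)}\|\le2\sqrt{p/m_j}$ on $\mathcal G$ for each $j$. Its probability still tends to one.

*A sub-Gaussian vector.* Telescope $\Theta_x-\Theta_y$ over the three factors. For $x,y\in\mathcal G$, parts (a) and (c) of Lemma 3 give

$$|\Theta_xx-\Theta_yy|\le C|x-y|+C\sum_j|\Theta_{x,j}-\Theta_{y,j}|\,\|x_{(j)}\|\le C|x-y| .$$

The map $x\mapsto\Theta_xx$ is odd. Following the extension device of He and Cheng (2026), extend it to $\mathbb R^p$ by Kirszbraun's theorem and take the odd part. Let $\zeta$ be the value of the resulting map at $Z$. Then $\zeta=\Theta_ZZ$ on $\mathcal G$ and $\mathrm E\zeta=0$. By Gaussian concentration, $\mathrm Ee^{\langle\zeta,v\rangle}\le e^{C|v|^2}$ for all $v$.

*A neighborhood of $\Theta_Z$.* Let $\mathcal B_r$ consist of the matrices $\Theta_Z^{1/2}e^H\Theta_Z^{1/2}$ with $H$ as in (2.3) and $\operatorname{tr}H^2\le r^2p/m_1$. If $H_2$ and $H_3$ are taken traceless, then $\operatorname{tr}H^2=\sum_j|H_j|^2p/m_j$. Hence $|H_j|\le r$ for each $j$.

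Use Lemma 3(b) for $r\le1/5$ and convexity for larger $r$. On $\mathcal G$ this gives

$$\ell_Z(\Theta)-\ell_Z(\Theta_Z)\ge c\,\frac p{m_1}\min(r,r^2)\qquad\text{for }\Theta\in\partial\mathcal B_r. \tag{6.4}$$

Choose the nonrandom $r$ that makes the right side equal to $3|\delta|^2$. Then $r\le C_K|\delta|\sqrt{m_1/p}\le C_K$. Every $\Theta\in\mathcal B_r$ satisfies $c_KI\le\Theta\le C_KI$, and

$$\Theta\Theta_Z^{-1}=\bigotimes_j(I+N_j)\qquad\text{with }|N_j|\le C_Kr .$$

*The cross term.* On the nonrandom set of all triples $N$ with $|N_j|\le C_Kr$, consider the process

$$\Xi_N=\Big\langle\bigotimes_j(I+N_j)\zeta,\ \delta\Big\rangle .$$

By telescoping, its increments are sub-Gaussian, with constant $C_K$, for the Euclidean distance between the points $(N_j'\delta_{(j)})_{j\le3}$. For standard matrices $W_j$, the Gaussian width of this set of points is at most

$$C_Kr\sum_j\mathrm E|\delta_{(j)}W_j'|\le C_Kr\sqrt{m_1}\,|\delta| .$$

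Talagrand's comparison inequality (Vershynin, 2018, Section 8.6) bounds the expected supremum of a centered process with sub-Gaussian increments by a constant times this width. Since $\mathrm E|\Xi_0|\le C|\delta|$, we get

$$\mathrm E\sup_N|\Xi_N|\le C_K\big(|\delta|+|\delta|^2m_1/\sqrt p\big)=o(|\delta|^2).$$

Therefore

$$\sup_{\Theta\in\mathcal B_r}|\langle\Theta Z,\delta\rangle|=o_P(|\delta|^2). \tag{6.5}$$

*Conclusion.* We have $\ell_G(\Theta)=\ell_Z(\Theta)+2\langle\Theta Z,\delta\rangle+\langle\Theta\delta,\delta\rangle$ and $\langle\Theta_Z\delta,\delta\rangle\le2|\delta|^2$. By (6.4) and (6.5), with probability tending to one, $\ell_G$ is larger everywhere on $\partial\mathcal B_r$ than at $\Theta_Z$. By compactness and convexity, $\ell_G$ then has a minimizer, and all its minimizers lie in $\mathcal B_r$.

Given $G$, the score $\mathcal L$ is normal with mean $U$ and variance $V$, where

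$$U=\langle\widehat\Theta\delta,\delta\rangle+\langle\widehat\Theta Z,\delta\rangle\ge(c_K-o_P(1))|\delta|^2,\qquad V=3|\widehat\Theta G|^2=\mathcal O_P(p).$$

Thus $\Phi(-U/\sqrt V)\to0$ in probability, and the lemma follows. ∎

The three lemmas combine into the upper bound.

**Theorem 1** *Fix $n$ and $0<\varepsilon\le1/(2n)$. Consider any sequence of formats, means and separable covariance matrices with $m\le(n-1)u$ and $\mathcal D^2/\sqrt p\to\infty$. The number of levels may vary. Then the classifier of Section 3 satisfies*

$$\limsup\ \max(e_1,e_2)\le\frac C{\sqrt{\log(1/\varepsilon)}}$$

*with an absolute constant $C$.*

*Proof:* Split the sequence into three parts. Where $u\le m$, we have $m\le\sqrt{(n-1)p}$, so $\mathcal D^2/m\to\infty$ and Lemma 6 applies. Where $m<u$ and $|\delta|^2\ge\varepsilon^{-7}p/m_1$, the second assertion of Lemma 7 applies. In the remaining part, an error requires $T^*<-c_1\lambda/2$ or $\mathcal L\le0$. These events are controlled by the first assertion of Lemma 7 and by Lemma 8 with $K=\varepsilon^{-7}$. ∎

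### 6.2 The minimax EPMC

The first two lower bounds use a prior under which a random mean exactly compensates a rank-one loss of variance. Priors of this kind go back to Kiefer and Schwartz (1965).

**Theorem 2**

*(a) If $m>(n-1)u$, then for every $d$,*

$$\mathcal E^*(d)\ge\frac1{11}\sqrt{1-\frac{(n-1)u}m}.$$

*(b) If $j=m-(n-2)u\ge2$, then for every $d$,*

$$\mathcal E^*_{\rm lin}(d)\ge\frac16\,\Phi\Big(-3b\sqrt{u/j}\Big),\qquad b^2=\frac1{n^{(1)}}+\frac1{n^{(2)}}.$$

*(c) If $n$ is fixed and $d^2/\sqrt p$ stays bounded along a sequence, then $\liminf\mathcal E^*(d)>0$.*

*Parts (a) and (b) hold even if all factors except one of size $m$ are known to be identity matrices. Part (c) holds even if $\Sigma=I$ is known.*

*Proof:* (a) Unfold the arrays into $m\times u$ matrices. Under the hypothesis $Y\in\Pi_i$, the $n+1$ subjects form two groups, of sizes $N_1$ and $N_2$, say. Fix $0<\sigma<1$ and use the following prior under that hypothesis.

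Draw $\theta$ uniformly from the unit sphere of $\mathbb R^m$. Let the columns of each observation be independent with covariance $I-(1-\sigma^2)\theta\theta'$. Let group $g$ have mean $\theta v_g'$, with independent $v_g\sim N(0,(1-\sigma^2)I_u/N_g)$. Then $\mathcal D=|v_1-v_2|/\sigma$, so the prior probability of $\mathcal D<d$ tends to zero with $\sigma$.

Given $\theta$, the group averages multiplied by $\sqrt{N_g}$ are standard. The within-group Helmert contrasts form an $m\times l$ matrix $R$, with $l=(n-1)u<m$. The marginal density of all the data, relative to the standard law, is therefore

$$\Lambda^{(i)}_\sigma=\sigma^{-l}\,\mathrm E_\theta\exp\{-\tfrac12(\sigma^{-2}-1)|R'\theta|^2\}.$$

Put $r=m-l$. As $\sigma\to0$, this density converges to $(2\pi)^{l/2}$ times the density of $R'\theta$ at zero, namely

$$\Lambda^{(i)}=\frac{2^{l/2}\,\Gamma(m/2)}{\Gamma(r/2)}\det(R'R)^{-1/2}.$$

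Under the standard law, Bartlett's decomposition gives $\Lambda^{(i)}=\prod_{k=r+1}^m\chi_k^{-1}/\mathrm E\chi_k^{-1}$ with independent chi variables. In particular $\mathrm E\Lambda^{(i)}=1$.

The digamma function $\Psi$ is concave and satisfies $\log x-1/x\le\Psi(x)\le\log x$. Hence

$$-\mathrm E\log\Lambda^{(i)}=\sum_{k=r+1}^m\Big[\tfrac12\Psi\big(\tfrac k2\big)-\int_{(k-1)/2}^{k/2}\Psi\Big]\le\tfrac14\Big[\Psi\big(\tfrac m2\big)-\Psi\big(\tfrac r2\big)\Big]\le\tfrac14\log\frac mr+\tfrac12 .$$

By Cauchy–Schwarz and Jensen's inequality,

$$\mathrm E\min(\Lambda^{(1)},\Lambda^{(2)})\ge\tfrac12\Big(\mathrm E\sqrt{\Lambda^{(1)}\Lambda^{(2)}}\Big)^2\ge\frac1{2e}\sqrt{\frac rm}.$$

For any classifier, the two prior-averaged errors sum to at least $\mathrm E\min(\Lambda_\sigma^{(1)},\Lambda_\sigma^{(2)})$. Fatou's lemma and $4e<11$ give (a).

(b) Use the same prior with $N_g=n^{(g)}$, now under both hypotheses. Let $R$ be the $m\times(n-2)u$ matrix of training contrasts. Given the training sample, the density of $\theta$ is proportional to $\exp\{-\frac12(\sigma^{-2}-1)\theta'RR'\theta\}$.

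In an eigenbasis of $RR'$, the posterior mean of $\theta\theta'$ is diagonal, by sign symmetry. Exchanging two coordinates shows that its entries on the kernel of $RR'$ are equal and are the largest. That kernel has dimension $j$, so this posterior mean is at most $I/j$.

Take a linear classifier. If $W=0$ its two conditional errors sum to one, so we may normalize $|W|=1$. Then $x=|W'\theta|^2$ has mean at most $1/j$. Given the parameters and the training sample, $\langle W,Y\rangle$ has variance at least $1-x$, and its two possible means differ by at most $\sqrt x\,|v_1-v_2|$. The average of the two conditional errors is thus at least

$$\Phi\Big(-\tfrac12|v_1-v_2|\sqrt{x/(1-x)}\Big).$$

By Markov's inequality, the event $\{x\le3/(2j),\ |v_1-v_2|^2\le6b^2u\}$ has probability at least $1/6$. On it, $x/(1-x)\le6/j$. Letting $\sigma\to0$ proves (b).

(c) This part is standard. Along subsequences with $p$ bounded, use $\mathcal E^*(d)\ge\Phi(-d/2)$.

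If $p\to\infty$, take $\Sigma=I$ and independent group means $N(0,\tau I/N_g)$, with $N_g$ as in (a) and $\tau=nd^2/p$. Then $\mathcal D^2\ge2d^2\chi_p^2/p$, which exceeds $d^2$ with probability tending to one.

Under the hypothesis $Y\in\Pi_i$, each coordinate of the $n+1$ subjects has law $N(0,I+\tau P_i)$, where $P_i$ is a projection of rank two. The Kullback–Leibler divergence between the two hypotheses is at most $p\tau^2|P_1-P_2|^2/2\le2n^2d^4/p$. It is bounded, so the sum of the errors stays away from zero. ∎

Theorems 1 and 2 together give the main result.

**Theorem 3** *Consider the model of Section 2.1.*

*(a) For a fixed format and fixed sample sizes, $\mathcal E^*(d)\to0$ as $d\to\infty$ if and only if $n\ge1+m^2/p$.*

*(b) Fix $n$. Along any sequence of formats satisfying $n\ge1+m^2/p$, and any sequence of separations $d$,*

$$\mathcal E^*(d)\to0\quad\text{if and only if}\quad d^2/\sqrt p\to\infty .$$

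*Proof:* For sufficiency, apply Theorem 1 to parameters that nearly maximize the error of the classifier, and then let $\varepsilon\to0$. Necessity is given by parts (a) and (c) of Theorem 2. ∎

**Remark 1** For one level, (1.1) reduces to $m<n$. For $m_1\times m_2$ matrices it is $\max(m_1/m_2,m_2/m_1)\le n-1$. For cubic arrays it holds with $n=2$.

**Remark 2** When $(n-2)u+2\le m\le(n-1)u$, the minimax EPMC tends to zero as $d\to\infty$, while that of linear classifiers does not.

**Remark 3** The quoted Lemma 3 enters only through Lemma 8. It is not needed for Theorem 3(a), nor for Theorem 3(b) when $m^2/p$ is bounded away from zero, which includes all two-level data.

**Remark 4** Suppose there are $k$ populations, each represented in the training sample, with all pairwise distances at least $d$. The threshold in Theorem 3(a) becomes $n\ge k-1+m^2/p$. For sufficiency, build $Q$ from all $n-k$ contrasts and choose a population that wins all its pairwise comparisons. For necessity, repeat the proof of Theorem 2(a) with $k$ groups and $l=(n-k+1)u$.

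### 6.3 Relation to existing results

In the BCS model of Roy and Pavlenko (2016), a subject has $m$ features at $u\ge2$ replicates. In this paragraph and the corollary, $m$ need not be the larger of the two. A Helmert transformation yields one vector with covariance $\Delta_2$ and $u-1$ further independent vectors with covariance $\Delta_1$. The squared distance splits accordingly as $\mathcal D_1^2+\mathcal D_{-1}^2$. Theorem 2(a), applied to the first vector, shows that their constraint $m<n$ cannot be relaxed if only the total distance is known to be large. For the within-subject distance $\mathcal D_{-1}$ it can be relaxed by the factor $u-1$.

**Corollary 1** *Let $\mathcal E^*_{\rm BCS}(d)$ be the minimax EPMC over normal BCS populations with $\mathcal D_{-1}\ge d$. For fixed $m$, $u$ and sample sizes, it tends to zero as $d\to\infty$ if and only if $m\le(n-1)(u-1)$. For fixed $n$, along any sequence satisfying this inequality, it tends to zero if and only if $d^2/\sqrt{mu}\to\infty$.*

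*Proof:* Put $w=u-1$. For necessity, let the first vector be standard in both populations and use the priors of Theorem 2 for the remaining $m\times w$ matrix. If $m\ge w$, sufficiency is Theorem 3.

If $m<w$, put $a=\lfloor\sqrt{w/m}\rfloor$, so that $w/4\le ma^2\le w$. Multiply the $m\times w$ matrices on the right by a common, uniformly random $w\times ma^2$ matrix with orthonormal columns. By Lemma 2, the retained squared distance is at least $\eta d^2/4$ with probability at least $1-C\eta^{1/4}$. Rearrange each result into an $ma\times ma$ matrix, which has separable covariance. Since $ma\le\sqrt{mw}$, Theorem 3 applies. Finally let $\eta\to0$. ∎

For separable two-level data, the usual plug-in classifier estimates the factors from $n-2$ residual matrices. Theorem 1.3 of Derksen and Makam (2021) gives the number of matrices needed for that estimator to exist uniquely. Table 1 compares the resulting exact sample sizes. Its last two columns only ensure that a rule is defined, whereas the first ensures the optimal order of separation.

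*Table 1: Smallest total number of training subjects.*

| Format | Theorem 3 | Plug-in rule, unique separable estimator | Fisher's rule, unstructured |
|---|---|---|---|
| $100\times100$ | 2 | 5 | 10002 |
| $100\times70$ | 3 | 5 | 7002 |
| $100\times20$ | 6 | 8 | 2002 |

## 7 Conclusions and scope for the future

For normal multi-level observations with an arbitrary unknown separable covariance matrix, we have shown the following.

- The smallest number of training subjects that permits uniformly accurate classification of two sufficiently distant populations is $1+\lceil m^2/p\rceil$.
- For every fixed $n$ at or above this number, the required squared separation has the order $\sqrt p$ of the known-covariance problem.
- When $m\ge(n-2)u+2$, no linear classifier is uniformly accurate, however large the separation.

Several questions remain open. We have determined the order of the separation, but not the limiting error when $d^2/\sqrt p$ tends to a constant, nor the sharp dependence on a growing $n$. The lower bound in Theorem 2(a) vanishes along sequences on which $m/\{(n-1)u\}$ decreases to one, and we have not determined the behavior there. The constants in the classifier are not optimized, and its finite-sample calibration needs numerical study. Finally, the proofs use normality and exact separability, and it would be useful to know how far the threshold survives without them.
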